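# A Sharp Data Threshold for Low-Gain Stabilization of High-Dimensional Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Gaussian process based control give amounts of data that suffice for stability, but not the amount that is needed. We determine this amount for set-point regulation of a fully actuated system by static feedback. The unknown drift has independent Gaussian process components with a common isotropic kernel, such as a squared exponential, rational quadratic or differentiable Matérn kernel. The results are asymptotic: the dimension $d$ tends to infinity and the normalized gain $K$ tends to zero, with $\log(1/K)=o(d)$. We obtain the best attainable ultimate bound as an explicit function of the number of samples, except at its jumps. The lower bound covers every adaptive experiment and every mildly regular feedback of the given typical effort. It exhibits true equilibria, so no choice of Lyapunov function can avoid it. Greedy sampling with certainty-equivalent control attains the bound. At a critical sample size the ultimate bound collapses and the loop becomes globally exponentially stable. For the squared exponential kernel, fewer samples leave the ultimate bound asymptotically where it is without data.

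## 1. Introduction

A main reason to learn a model for control is that it can replace feedback gain. Gaussian process (GP) models are popular for this purpose because their error bounds (Srinivas et al., 2012; Lederer et al., 2019) can be inserted into a Lyapunov analysis. This raises the question of how much stability a given amount of data buys.

Lederer et al. (2020, 2021) approach the question through the $\rho$-gap, which compares a fill distance of the data with the density called for by a given Lyapunov function. Lederer et al. (2023) bound the tracking error by a kernel-based data density. These conditions are sufficient. When they fail, it remains open whether the data are inadequate or the certificate is conservative. Converse results exist in other settings. They concern linear systems (van Waarde et al., 2020; Tsiamis et al., 2022), the pointwise feasibility of a particular GP controller (Castañeda et al., 2021), and the finite-horizon risk of a prescribed synthesis architecture (Koochakzadeh and Makin, 2026). To our knowledge, no matching necessary and sufficient sample size is known for the stability of a nonlinear loop with a GP model.

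We derive such a result for fully actuated systems with an isotropic prior and static feedback, in the limit $d\to\infty$, $K\to0$, $\log(1/K)=o(d)$. The gain and the sample size $N$ enter through two numbers,
$$q=K^{-2}\log K^{-2},\qquad p=m\Big(1+\frac md\Big),\quad\text{where}\quad\binom{d+m}{d}\le N<\binom{d+m+1}{d}.$$
If $p/q\to\beta$, the optimal squared ultimate bound is $(\Phi(\beta)+o(1))q$ at every continuity point of an explicit function $\Phi$ determined by the kernel. This function jumps to zero at a constant $\kappa$. The least gain that $N$ samples make globally stabilizing is therefore
$$(1+o(1))\sqrt{\kappa\log p/p}.$$
The formula spans sample sizes from high powers of $d$ to superexponential in $d$.

Without data, our loop is of the type whose expected number of equilibria was computed by Fyodorov and Khoruzhenko (2016). Belga Fedeli et al. (2021) study the radial distribution of equilibria in a related model, and Kivimae (2024) applies the second moment method to equilibria on a sphere. These computations use rotation invariance, which conditioning on arbitrary data destroys. We replace it by a moment comparison between the posterior and prior kernels that holds for every data set. The relation between $N$ and $m$ parallels the fact that kernel regression on roughly $d^m$ random samples learns polynomials of degree $m$ (Ghorbani et al., 2021).

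Section 2 states the problem and Section 3 collects the properties of GP regression that we need. Section 4 gives the lower bound and Section 5 a matching data selection strategy. Section 6 evaluates the law for common kernels, and Section 7 concludes. All proofs are in the appendix.

## 2. Problem Statement

The task is to regulate
$$\dot x=f(x)+u,\qquad x,u\in\mathbb R^d,\tag{1}$$
to the origin. Any known part of the drift has already been cancelled, and $f$ is unknown. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for Hilbert space and operator norms.

**Assumption 1.** The components of $f$ are independent centered GPs with covariance $k/d$, where
$$k(x,x')=\int_0^\infty e^{-\lambda|x-x'|^2/2}\,\nu(d\lambda).$$
The probability measure $\nu$ on $(0,\infty)$ does not depend on $d$, and $\int\lambda^{1+\alpha}\,\nu(d\lambda)<\infty$ for some $\alpha\in(0,1]$.

Up to an additive constant and scaling, every continuous isotropic kernel that is valid in all dimensions is such a mixture (Schoenberg, 1938). The moment condition makes $f$ continuously differentiable. The normalization $\mathbb E|f(x)|^2=1$ is a choice of units. For signal variance $s_f^2$ per component and length scale $l$, replace $x$ by $x/l$ and $K$ by $Kl/(s_f\sqrt d)$.

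**Assumption 2.** The data consist of at most $N\ge1$ measurements $f(x^{(n)})+\epsilon^{(n)}$, with independent noise $\epsilon^{(n)}\sim\mathcal N(0,\sigma_{\rm on}^2I/d)$ and fixed $\sigma_{\rm on}\ge0$. Each location $x^{(n)}\in\mathbb R^d$ may depend on the earlier measurements and on independent randomness.

**Assumption 3.** The numbers $K>0$ and $N$ depend on $d$. As $d\to\infty$, we have $K\to0$ and $\log(1/K)=o(d)$.

The gain may tend to zero arbitrarily slowly. We put $q=K^{-2}\log K^{-2}$, so that
$$q\to\infty,\qquad\log q=o(d),\qquad K^2=(1+o(1))\frac{\log q}{q}.\tag{2}$$
Assumptions 1–3 hold throughout. "With high probability" means with probability tending to one over $f$ and the experiment.

With the posterior mean $\mu$, the usual certainty-equivalent law is
$$\pi(x)=-\mu(x)-Kx.\tag{3}$$
We compare it with all static laws of the same typical effort. Some limit on effort is indispensable, because high gain confines (1) without any data. Let $\gamma_r=\mathcal N(0,rI/d)$, which concentrates near the sphere $|x|^2=r$.

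**Definition 1.** A *scheme* is an experiment together with a feedback $u=\pi(x)$ computed from its data. It has *gain $K$* if, for each fixed $y\in(0,1]$, the following hold with high probability.

* (G1) The set $\{x:|\pi(x)|\le K|x|+3\}$ has $\gamma_{yq}$-measure at least $1/2$.
* (G2) On the ball $|x|^2\le4q$, the law $\pi$ is $C^1$, and $\|D\pi(x)-D\pi(x')\|\le e^{-d}$ whenever $|x-x'|\le e^{-d^2}$.

Condition (G1) leaves the controller free to push hard on half of the states, wherever the data suggest danger. Condition (G2) only excludes structure at extremely small lengths.

Performance is measured by the ultimate bound $U$, the supremum of $\limsup_{t\to\infty}|x(t)|$ over all closed-loop solutions. We set $U=\infty$ if a solution escapes in finite time. We ask for the smallest $U$ that a scheme of gain $K$ can reach with $N$ samples.

## 3. Gaussian Process Regression in High Dimension

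### 3.1 Features and the Posterior

A random field in $\mathbb R^d$ *has features* $\chi$, a map into a Hilbert space, if its components are independent centered GPs with covariance $\langle\chi(x),\chi(x')\rangle/d$. The squared exponential kernel has the features
$$\psi_0(x)=e^{-|x|^2/2}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}},$$
whose closed span we denote by $H_0$. We call $j$ the *Taylor degree*. Differentiating the kernel gives
$$\|\psi_0\|=1,\qquad\langle\psi_0,D\psi_0\,v\rangle=0,\qquad\|D\psi_0\,v\|=|v|,\qquad\|D^2\psi_0\|\le\sqrt3.\tag{4}$$

The drift $f$ has the features $\psi(x)=\big(\lambda\mapsto\psi_0(\sqrt\lambda\,x)\big)$ in $H=L^2(\nu;H_0)$. By (4), the map $\psi$ is Lipschitz and
$$\|D\psi(x)-D\psi(x')\|^2\le\int\lambda\min\{4,3\lambda|x-x'|^2\}\,\nu(d\lambda)\le C|x-x'|^{2\alpha}.$$
Here and below, $c$ and $C$ are positive constants independent of $d$.

Given the data, the model error $F=f-\mu$ has features $\psi_{\mathbb D}=T\psi$, where $T$ is a contraction determined by the sample locations. For exact measurements, $T$ projects onto the orthogonal complement of the vectors $\psi(x^{(n)})$. These formulas remain valid for adaptively chosen locations (Bect et al., 2019). We write $\sigma_{\mathbb D}=\|\psi_{\mathbb D}\|$ for the posterior standard deviation.

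### 3.2 A Uniform Bound for Vector Fields

Bounding the components of $F$ separately loses a factor of order $\sqrt d$. The following standard chaining estimate avoids this loss.

**Lemma 2.** Let $F_\chi$ have features $\chi$ on a subset of a ball of radius $R$ in $\mathbb R^{d'}$, with $d'\le3d$. Suppose that $\|\chi\|\le\sigma$ and $\|\chi(x)-\chi(x')\|\le L|x-x'|^a$ for some $a\in(0,1]$. For $\tau>0$, with probability at least $1-e^{-d\tau}$,
$$\sup|F_\chi|\le\sigma\left(C_a+\sqrt{\tfrac{2d'}{d}\log\big(1+4R(L/\sigma)^{1/a}\big)+2\tau}\right).$$

**Lemma 3.** With high probability, $f$ satisfies (G2) in place of $\pi$. For every experiment, the law (3) has gain $K$.

### 3.3 The Number of Relevant Features

Put
$$M(n)=\binom{d+n}{d},\qquad Q(s)=s\Big(1+\frac sd\Big).$$
The next lemma shows that about $M(s)$ features describe the squared exponential kernel on the ball $|x|^2\le Q(s)$. It refines the classical Hermite expansion of this kernel (Rasmussen and Williams, 2006, Section 4.3) to a pointwise statement.

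**Lemma 4.** Let $s>0$, $z=s/(s+d)$ and $h=sd/(s+d)$. There is an orthogonal decomposition of $H_0$ into *levels* $n=0,1,\dots$, with projections $\Pi_n$, such that $\Pi_{\le n}$ has rank $M(n)$ and the following hold.

1. If $|x|^2=\omega Q(s)$ with $\omega\le2$, and $0<\varepsilon\le1$, then
$$\sum_{n:\ |n/s-(z+\omega)/(1+z)|\ge\varepsilon}\|\Pi_n\psi_0(x)\|^2\le2e^{-c\varepsilon^2h},$$
with an absolute constant $c$.
2. If $X\sim\gamma_{Q(s)}$, then $\mathbb E\langle g,\Pi_{>n}\psi_0(X)\rangle^2\le\|g\|^2/M(n)$ for all $g\in H_0$.

The center $(z+\omega)/(1+z)$ lies between $\omega$ and $1$, and $h\ge\min\{s,d\}/2$. The errors in Lemma 4 will be negligible because of the following estimate.

**Lemma 5.** Let $n_1,n_2$ be integers with $Q(n_i)/q\to\beta_i$, where $0<\beta_1<\beta_2<\infty$. Then $\liminf n_2/n_1>1$ and $\min\{n_1,d\}/\log q\to\infty$. For every fixed $L$, eventually $M(n_1)/M(n_2)\le(dq)^{-L}$.

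## 4. A Control-Based Measure of the Amount of Data

**Definition 6.** Let $m$ be the largest integer with $M(m)\le N$. The *reach* of $N$ samples is $p=Q(m)$. For $\beta\in[0,\infty]$, define
$$\Phi(\beta)=\sup\Big(\{0\}\cup\big\{y>0:\ y\le\nu([\beta/y,\infty))\big\}\Big),\qquad\kappa=\max_{\lambda>0}\lambda\,\nu([\lambda,\infty)).$$

The function $\Phi$ is nonincreasing, and $\Phi(0)=1$. Substituting $\lambda=\beta/y$ shows that $\Phi(\beta)>0$ exactly when $\beta\le\kappa$. Thus $\Phi$ always jumps to zero at $\kappa$.

The definition has a simple interpretation. On the sphere $|x|^2=yq$, the samples can resolve the scales $\lambda<p/(yq)$. If $p/q\to\beta$, a variance of about $v=\nu([\beta/y,\infty))$ remains. The sphere contains roughly $q^{d/2}$ correlation cells, so the model error reaches size $\sqrt{v\log q}$ somewhere on it. The feedback has size $\sqrt{y\log q}$ there, and it loses when $y<v$. The following theorem shows that this produces exact equilibria, whatever the data and the feedback are.

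**Theorem 7.** Suppose that $p/q\to\beta<\infty$, and let $y>0$ satisfy $y<\nu((\beta/y,\infty))$. For every scheme of gain $K$, with high probability there is a point $x$ with
$$f(x)+\pi(x)=0,\qquad|x|^2=(y+o(1))q.$$

The theorem includes noise-free measurements and experiments that search adaptively for these equilibria. Its conclusion concerns the true closed loop and therefore limits every method of certification.

## 5. Data Selection Strategy

The matching design uses one simple routine. A *greedy run* on the ball $|x|^2\le r$ starts from the prior and repeats two steps:

1. Choose a point of the ball at which the current posterior variance is largest.
2. Measure $f$ there a prescribed number of times, and update the variance.

The locations do not depend on the measured values. The analysis is a determinant argument of the kind used by Srinivas et al. (2012) and DeVore et al. (2013).

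**Lemma 8.** Suppose that $p/q\to\beta\in(0,\infty]$, and fix $\beta_0\in(0,\beta)$ and $L\ge1$. For large $d$ and uniformly in $r>0$, a greedy run with at most $N/q$ measurements achieves
$$\sup_{|x|^2\le r}\sigma_{\mathbb D}^2(x)\le(1+o(1))\,\nu((\beta_0q/r,\infty))+q^{-L}.$$

We merge $O(\log q)$ runs on balls of geometrically decreasing radii and spend half of the budget at the origin.

**Theorem 9.** Suppose that $p/q\to\beta\in[0,\infty]$, and apply the law (3).

1. For every $y_0>\Phi(\beta)$ there are a non-adaptive design and $c>0$ such that, with high probability, $V(x)=|x|^2$ satisfies $\dot V\le-cKV$ wherever $|x|^2\ge y_0q$.
2. If $\beta>\kappa$, there are a non-adaptive design and $c>0$ such that, with high probability, the loop has an equilibrium $x^*$ with $|x^*|\le6\sigma_{\rm on}/(K\sqrt N)$, and every solution satisfies
$$|x(t)-x^*|\le e^{-cKt}|x(0)-x^*|\qquad(t\ge0).$$

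Together, the two theorems answer the question of Section 2.

**Corollary 10.**

1. Suppose that $p/q\to\beta<\infty$, that $\Phi$ is continuous at $\beta$, and that $\varepsilon>0$. Every scheme of gain $K$ has $U^2\ge(\Phi(\beta)-\varepsilon)q$ with high probability. Some scheme of gain $K$ has $U^2\le(\Phi(\beta)+\varepsilon)q$ with high probability.
2. Suppose that $p\to\infty$ and $\log p=o(d)$, and let $K=\vartheta\sqrt{\kappa\log p/p}$ with fixed $\vartheta>0$. If $\vartheta>1$, some scheme of gain $K$ gives a globally exponentially stable equilibrium with high probability. If $\vartheta<1$, every scheme of gain $K$ leaves more than one equilibrium with high probability.

In this regime, certainty equivalence, non-adaptive sampling and a quadratic Lyapunov function are therefore optimal to leading order. A fixed noise level does not move the threshold.

## 6. Evaluation for Common Kernels

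| Kernel | Law $\nu$ of $\lambda$ | $\kappa$ | $\Phi(\beta)$ for $\beta\le\kappa$ | $\Phi(\kappa)$ |
|---|---|---|---|---|
| Squared exponential | $\lambda=1$ | $1$ | $1$ | $1$ |
| Rational quadratic, shape $1$ | $\mathrm{Exp}(1)$ | $1/e$ | largest root of $y\log(1/y)=\beta$ | $1/e$ |
| Matérn, smoothness $2$ | $2/\mathrm{Gamma}(2,1)$ | $\approx0.597$ | largest root of $y=1-(1+2y/\beta)e^{-2y/\beta}$ | $\approx0.535$ |

For the squared exponential kernel, the impact of data is all or nothing. When $\beta<1$, the best scheme has $U=(1+o(1))\sqrt q$, which is also the ultimate bound of $u=-Kx$. When $\beta>1$, the loop can be made globally exponentially stable.

The critical sample size $N_c$ corresponds to $p=\kappa q$. Stirling's formula gives
$$N_c=d^{(1+o(1))\kappa q}\quad\text{if }\log q=o(\log d),\qquad N_c^{1/d}=(1+o(1))\,e\sqrt{\kappa q/d}\quad\text{if }q/d\to\infty.$$
In the first regime, halving the gain raises the required sample size to the power $4+o(1)$.

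Fill distances do not detect the transition when $q=o(d)$. The stabilizing designs then need only $e^{o(d)}$ points. A spherical cap of fixed angle below $\pi/2$ has exponentially small measure. Hence most points of a centered sphere of radius $R$ are at distance at least $(1-o(1))R$ from all samples. To leading order, this is the same distance as for a single sample at the origin.

## 7. Conclusion

For fully actuated systems with an isotropic GP prior, we determined the optimal trade-off between data, gain and ultimate bound in the high-dimensional, low-gain limit. It has a discontinuous transition to global exponential stability, and the obstruction below the transition consists of actual equilibria. We have not treated the jumps of $\Phi$ themselves, explicit bounds for small $d$, anisotropic priors, underactuated plants, or dynamic controllers that keep adapting during operation.

## Appendix A. Uniform Bounds and Feature Counts

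**Proof of Lemma 2.** Put $\delta=(\sigma/L)^{1/a}$ and cover the domain by at most $(1+4R/\delta)^{d'}$ sets of diameter at most $\delta$. On one such set, $\sup|F_\chi|$ is the supremum of the Gaussian process $\langle e,F_\chi(x)\rangle$ over $x$ and unit vectors $e$. Its variance is at most $\sigma^2/d$, and its canonical distance is at most
$$\frac{\sigma}{\sqrt d}\Big(|e-e'|+(|x-x'|/\delta)^a\Big).$$
The index set has dimension at most $4d$, so Dudley's entropy bound shows that the expected supremum is at most $C_a\sigma$. By the Borell–TIS inequality, the supremum exceeds its mean by $\sigma w$ with probability at most $e^{-dw^2/2}$. Both tools are in Adler and Taylor (2007). A union bound over the cover finishes the proof. ∎

**Proof of Lemma 3.** Apply Lemma 2 to the features $(D\psi(x)-D\psi(x'))v$, with $|v|\le1$ and $x,x'$ as in (G2). Here $\sigma=Ce^{-\alpha d^2}$ and $a=\alpha$, so the resulting bound is $o(e^{-d})$. The same argument applies to $F$ conditionally on the data. Thus $f$ and $\mu=f-F$ satisfy (G2), and so does (3).

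For fixed $x$, each of $|f(x)|$ and $|F(x)|$ exceeds $3/2$ with probability at most $e^{-d/8}$. Fubini's theorem and Markov's inequality give $\gamma_{yq}\{|\mu|>3\}\le1/2$ with high probability, which proves (G1). ∎

**Proof of Lemma 4.** We have $Q(s)=dz/(1-z)^2$ and $h=dz=(1-z)s$. Let $\mathrm{He}_{\mathbf k}$, $\mathbf k\in\mathbb N_0^d$, be the Hermite polynomials that are orthonormal for the standard Gaussian measure. Mehler's formula states that, for $|w|<1$,
$$\sum_{\mathbf k}w^{|\mathbf k|}\mathrm{He}_{\mathbf k}(\xi)\mathrm{He}_{\mathbf k}(\xi')=(1-w^2)^{-d/2}\exp\frac{2w\langle\xi,\xi'\rangle-w^2(|\xi|^2+|\xi'|^2)}{2(1-w^2)},$$
where $|\mathbf k|$ is the total degree. With $\xi=x\sqrt{(1-z^2)/z}$, define
$$\phi_{\mathbf k}(x)=(1-z^2)^{d/4}z^{|\mathbf k|/2}\,\mathrm{He}_{\mathbf k}(\xi)\exp\Big(-\frac{z|\xi|^2}{2(1+z)}\Big).$$
Taking $w=z$ gives $\sum_{\mathbf k}\phi_{\mathbf k}(x)\phi_{\mathbf k}(x')=e^{-|x-x'|^2/2}$. Under $\gamma_{Q(s)}$, the coordinates of $\xi$ have variance $(1+z)/(1-z)$, and hence
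$$\int\phi_{\mathbf k}\phi_{\mathbf k'}\,d\gamma_{Q(s)}=(1-z)^dz^{|\mathbf k|}\,\mathbf 1\{\mathbf k=\mathbf k'\}.$$
The $\phi_{\mathbf k}$ are therefore the coordinates of $\psi_0$ in an orthonormal basis of $H_0$. Let level $n$ consist of the coordinates with $|\mathbf k|=n$. The second moments above sum to one and decrease with the level. Those of level greater than $n$ are thus at most $1/M(n)$, which proves part 2.

For part 1, let $|\theta|\le1/4$ and $\zeta=e^{\theta(1-z)}=e^{\theta h/s}$, so that $z\zeta<1$. Mehler's formula with $w=z\zeta$ gives
$$\log\sum_n\zeta^n\|\Pi_n\psi_0(x)\|^2=-\frac d2\log\Big(1-\frac{z^2(\zeta^2-1)}{1-z^2}\Big)+|x|^2\frac{(1-z)(\zeta-1)}{1+z\zeta}.$$
We have $\zeta-1=\theta(1-z)(1+O(\theta))$, and the fraction inside the logarithm has modulus at most $1/2$. The right side therefore equals
$$\theta h\,\frac{z+\omega}{1+z}+O(\theta^2h),$$
with an absolute implied constant. The numbers $\|\Pi_n\psi_0(x)\|^2$ form a probability distribution. Chernoff's bound, with $\theta$ a small positive or negative multiple of $\varepsilon$, proves part 1. ∎

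**Proof of Lemma 5.** For $w\ge1$,
$$Q(ws)\le w^2Q(s).\tag{5}$$
This gives the first claim. If $n_1\le d$, then $n_1\ge Q(n_1)/2\ge cq$. Together with (2), this gives the second. Finally,
$$\log\frac{M(n_2)}{M(n_1)}=\sum_{i=n_1+1}^{n_2}\log\Big(1+\frac di\Big)\ge c\,n_2\log\Big(1+\frac d{n_2}\Big).$$
The function $n\log(1+d/n)$ increases in $n$, and $n_2\to\infty$. Hence the right side eventually exceeds every fixed multiple of $\log d$. It is also at least $c\min\{n_2,d\}\log2$, which eventually exceeds every fixed multiple of $\log q$. ∎

## Appendix B. Equilibria Below the Threshold

**Proof of Theorem 7.** Choose a compact interval $I=[\lambda_0,\lambda_1]$ with $\lambda_0>\beta/y$ and $v:=\nu(I)>y$. Fix $\varepsilon>0$ with $y/v<1-\varepsilon$, and put $r=yq$ and $\gamma=\gamma_r$. Choose $\beta<\beta_1<\beta_2<\lambda_0y$ and integers $n_1,n_2$ as in Lemma 5. For large $d$ we have $m<n_1$, so $N\le M(n_1)$.

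*Step 1: a part of the drift that the experiment has not seen.* Condition on the sample locations, the exact values of $f$ there, the noise and the randomness of the scheme. This fixes $\pi$. Let $W$ be the span of the vectors $\psi(x^{(n)})$.

Let $\bar H\subset H$ consist of the functions that vanish for $\lambda\notin I$ and take values in Taylor degrees at least $4$. Let $W'$ be the projection of $W$ onto $\bar H$, so that $\dim W'\le N$. Writing $P$ for orthogonal projections, define
$$\psi_I=\psi\,\mathbf 1\{\lambda\in I\},\qquad\bar\psi=P_{\bar H}\psi,\qquad\chi=\bar\psi-P_{W'}\bar\psi.$$
Then $\chi$ is the projection of $\psi$ onto $\bar H\ominus W'$, and this subspace is orthogonal to $W$. On a possibly enlarged probability space we can therefore write $f=f_0+f_1$, where $f_1$ has features $\chi$ and is conditionally independent of $f_0$.

*Step 2: at most states, this part is close to its prior.* We claim that, uniformly in the data,
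$$\|\chi(x)-\psi_I(x)\|+\|D\chi(x)-D\psi_I(x)\|\le1/q\tag{6}$$
outside a set of $\gamma$-measure $o(1)$.

For each $\lambda\in I$, take the levels of Lemma 4 with $s=s_\lambda$ given by $Q(s_\lambda)=\lambda r$. Let $\Pi_{\le n_2}$ and $\Pi_{>n_2}$ act on $\psi_I$ separately for each $\lambda$. Then
$$\psi_I-\chi=e_1+P_{W'}e_2+e_3,$$
where
$$e_1=\psi_I-\bar\psi,\qquad e_2=\Pi_{\le n_2}\psi_I,\qquad e_3=P_{W'}\Pi_{>n_2}\psi_I.$$
Since $I$ is bounded, (4) gives $\|D^2e_i\|\le C$. For unit vectors $w$ and $\zeta>0$, it follows that
$$\|De_i(x)w\|\le\frac{\|e_i(x)\|+\|e_i(x+\zeta w)\|}{\zeta}+C\zeta.\tag{7}$$

The shell $\mathbb A=\{x:\big||x|^2/r-1\big|\le d^{-1/4}\}$ has $\gamma$-measure $1-o(1)$. Consider points within distance $1$ of $\mathbb A$. The Taylor degree of $\psi_0(\sqrt\lambda x)$ has a Poisson distribution with mean $\lambda|x|^2$, so $\|e_1(x)\|\le e^{-cq}$. By (5), $n_2/s_\lambda\le1-c$ for all $\lambda\in I$. Part 1 of Lemma 4, with $\omega=1+o(1)$, and Lemma 5 give $\|e_2(x)\|\le q^{-5}$. By (7) with $\zeta=q^{-2}$, the maps $e_1,e_2$ and their derivatives are $o(1/q)$ on $\mathbb A$.

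For $e_3$ we use an eigenvalue bound in the manner of Micchelli and Wahba (1981). For $g\in H$ and $X\sim\gamma$, Jensen's inequality in $\lambda$ and part 2 of Lemma 4 give
$$\mathbb E\langle g,\Pi_{>n_2}\psi_I(X)\rangle^2\le\|g\|^2/M(n_2).$$
Summing over an orthonormal basis of $W'$ and using Lemma 5 yields $\mathbb E\|e_3(X)\|^2\le N/M(n_2)\le(dq)^{-12}$. Thus $\|e_3\|\le(dq)^{-5}$ outside a set of measure at most $(dq)^{-2}$.

Take $\zeta=(dq)^{-2}$. Translating $\gamma$ by $\zeta$ along a coordinate axis changes it by at most $\zeta\sqrt{d/r}=o(1/d)$ in total variation. Outside a set of measure $o(1)$, the bound on $e_3$ therefore holds at $x$ and at all $d$ coordinate translates of $x$. There, (7) gives $\|De_3(x)\|\le C\sqrt d\,(dq)^{-2}$. This proves (6).

*Step 3: the search region.* Condition also on $f_0$, and write the closed loop as
$$G=f+\pi=b+f_1,\qquad b=f_0+\pi.$$
Let $\mathbb S$ be the set of $x\in\mathbb A$ that satisfy (6), $|\pi(x)|\le K|x|+3$ and $|f_0(x)|\le(\log q)^{1/4}$. Unconditionally, $\mathbb E|f_0(x)|^2\le4$. By Markov's inequality, Step 2 and (G1), we have $\gamma(\mathbb S)\ge1/3$ with high probability. Assume this and (G2). In Steps 3 and 4, and for the expectation in Step 5, only $f_1$ is random.

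For $x,x'\in\mathbb S$, let $\rho$ be the cosine of the angle between $\chi(x)$ and $\chi(x')$. We record three facts.

(a) We have $\|\chi(x)\|^2=v+o(1)$ and $|b(x)|^2\le(y+o(1))\log q$. This follows from (2) and (6).

(b) For all $w_0\in\mathbb R$ and $w\in\mathbb R^d$, we have $\|w_0\chi(x)+D\chi(x)w\|\ge c|w|$. Indeed, (4) gives
$$\|w_0\psi_I+D\psi_I\,w\|^2\ge v\,(w_0^2+\lambda_0|w|^2),$$
and (6) perturbs this linear map by $O(1/q)$.

(c) We have $1-\rho^2\ge c\min\{|x-x'|^2,1\}$. To see this, note that $\sqrt{1-\rho^2}$ is at least the distance from $\chi(x')$ to the line through $\chi(x)$. By (b) and $\|D^2\chi\|\le C$, this distance is at least $c|x-x'|-C|x-x'|^2$. That settles $|x-x'|\le c_0$ for a small constant $c_0$. For larger distances, (6) gives $|\rho|\le e^{-\lambda_0c_0^2/2}+O(1/q)$.

*Step 4: a second moment estimate.* We use a weighted occupation measure (compare Geman and Horowitz, 1980), which involves no Jacobian determinants. Let $\eta=e^{-2d^2}$, let $E_x$ be the event $|G(x)|\le\eta$, and put
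$$Z=\int_{\mathbb S}\frac{\mathbf 1_{E_x}}{\mathbb P(E_x)}\,\gamma(dx),\qquad\Lambda(x,x')=\frac{\mathbb P(E_x\cap E_{x'})}{\mathbb P(E_x)\mathbb P(E_{x'})}.$$
Then $\mathbb EZ=\gamma(\mathbb S)$ and $\mathbb EZ^2=\iint_{\mathbb S^2}\Lambda\,d\gamma\,d\gamma$.

The vector $f_1(x)/\|\chi(x)\|$ has law $\mathcal N(0,I/d)$, and $E_x$ says that it lies in a certain ball of radius at least $\eta$. By (a), every point $a$ of this ball satisfies $|a|^2\le A:=(1-\varepsilon)\log q$. For two such vectors, the joint density divided by the product of the marginal densities is
$$(1-\rho^2)^{-d/2}\exp\Big(d\,\frac{2\rho\langle a,a'\rangle-\rho^2(|a|^2+|a'|^2)}{2(1-\rho^2)}\Big).$$
Since $2|\langle a,a'\rangle|\le|a|^2+|a'|^2\le2A$, we obtain
$$\Lambda\le(1-\rho^2)^{-d/2}\exp\Big(\frac{dA|\rho|}{1+|\rho|}\Big).\tag{8}$$
The volume $\upsilon_d$ of the unit ball lies between $(4/d)^{d/2}$ and $(2\pi e/d)^{d/2}$. Hence we also have
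$$\Lambda\le1/\mathbb P(E_x)\le C^d\eta^{-d}e^{dA/2}.\tag{9}$$

Call a pair *near* if $|x-x'|\le R_1:=\sqrt{2\log q/\lambda_0}$, and *far* otherwise. By (8), (9) and (c),
$$\Lambda\le C^de^{dA/2}\max\big\{\eta,\min\{|x-x'|,1\}\big\}^{-d}.$$
The density of $\gamma$ is at most $(d/(2\pi r))^{d/2}$. Integrating in polar coordinates, the near pairs contribute at most
$$C^de^{dA/2}\Big(\frac d{2\pi r}\Big)^{d/2}\upsilon_d\Big(1+d\log\frac1\eta+R_1^d\Big)\le\Big(\frac{C\log q}{q^{\varepsilon}}\Big)^{d/2}=o(1).\tag{10}$$

For far pairs in $\mathbb S^2$, write $k_\chi=\langle\chi(x),\chi(x')\rangle$. By (6), $|k_\chi|\le3/q$. Thus (8) gives
$$\Lambda\le\exp(Cd\log q\cdot|k_\chi|).$$
The pointwise bound $3/q$ alone is too weak, because $d$ may be far larger than $q$. We combine it with a comparison of moments.

Let $X,X'\sim\gamma$ be independent. Since $\chi$ is the image of $\bar\psi$ under a fixed orthogonal projection, for every $j\ge1$,
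$$\mathbb E\,k_\chi(X,X')^{2j}=\big\|\mathbb E\,\chi(X)^{\otimes2j}\big\|^2\le\big\|\mathbb E\,\bar\psi(X)^{\otimes2j}\big\|^2=\mathbb E\langle\bar\psi(X),\bar\psi(X')\rangle^{2j}.\tag{11}$$
The right side does not depend on the data. Let $S$ be the cosine of the angle between $X$ and $X'$. Only Taylor degrees at least $4$ occur in $\bar\psi$, so
$$|\langle\bar\psi(X),\bar\psi(X')\rangle|\le S^4\int_Ie^{-\lambda(|X|-|X'|)^2/2}\,\nu(d\lambda)\le S^4.$$
Moreover, $\mathbb ES^{8j}\le(8j-1)!!/d^{4j}\le(8j/d)^{4j}$. By (11) and the Cauchy–Schwarz inequality, $\mathbb E|k_\chi(X,X')|^j\le(8j/d)^{2j}$. Taking the geometric mean of this bound and the pointwise bound gives
$$\iint_{\text{far pairs in }\mathbb S^2}|k_\chi|^j\,d\gamma\,d\gamma\le(3/q)^{j/2}(8j/d)^j.$$
Expand the exponential and use $j!\ge(j/e)^j$. The far pairs contribute at most
$$\gamma(\mathbb S)^2+\sum_{j\ge1}\Big(\frac{C\log q}{\sqrt q}\Big)^j=\gamma(\mathbb S)^2+o(1).$$
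With (10), this shows that $\operatorname{Var}Z=o(1)$. Hence $Z\ge1/4$ with high probability.

*Step 5: an exact equilibrium.* Fix $x\in\mathbb S$ and condition on $f_1(x)$. The rows of $DG(x)$ are independent Gaussian vectors, and by (b) their covariance is at least $cI/d$. If the least singular value of $DG(x)$ is at most $d^{-3}$, some row lies within $d^{-5/2}$ of the span of the others. For each row this has probability at most $Cd^{-2}$.

The part of $Z$ that comes from such ill-conditioned points therefore has expectation at most $C/d$. With high probability, there is thus a point $x\in\mathbb S$ with
$$|G(x)|\le\eta,\qquad\|DG(x)^{-1}\|\le d^3.$$
All estimates were uniform in the conditioning, which we now remove.

By (G2) and Lemma 3, with high probability $DG$ differs from $DG(x)$ by at most $2e^{-d}$ on the ball of radius $2d^3\eta\le e^{-d^2}$ around $x$. The map $x'\mapsto x'-DG(x)^{-1}G(x')$ is then $\tfrac12$-Lipschitz on this ball and moves its center by at most $d^3\eta$. It has a fixed point, which is a zero of $G$ with squared norm $(y+o(1))q$. ∎

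## Appendix C. Stability Above the Threshold

**Proof of Lemma 8.** Choose $\beta_0<\beta_1<\beta_2<\beta$ and integers $n_1,n_2$ as in Lemma 5. Then $M(n_2)\le N$ for large $d$. Put $\delta=q^{-L}$ and use the levels of Lemma 4 with $Q(s)=\beta_0q$. By part 1 of that lemma, (5) and Lemma 5,
$$\|\Pi_{>n_1}\psi_0(x)\|\le\delta\qquad\text{for }|x|^2\le\beta_0q.$$

Divide the range $0\le\sqrt\lambda\le\sqrt{\beta_0q/r}$ into $\lceil\sqrt{\beta_0q}/\delta\rceil$ intervals of length at most $\delta/\sqrt r$. Let $\mathbb V\subset H$ consist of the functions that are constant on each interval, take values in levels at most $n_1$, and vanish for larger $\lambda$. Its dimension $J$ is at most $q^{O(1)}M(n_1)$. Since $\psi_0$ is $1$-Lipschitz,
$$\operatorname{dist}(\psi(x),\mathbb V)^2\le w:=\nu((\beta_0q/r,\infty))+4\delta^2\qquad\text{for }|x|^2\le r.$$

Run $\ell J$ greedy steps with $\ell=\lceil q\rceil$, and measure each point $1+\lceil\sigma_{\rm on}^2/\delta^2\rceil$ times. By Lemma 5, this uses at most $q^{O(1)}M(n_1)\le N/q$ measurements. The repetitions reduce $\sigma_{\rm on}^2$ to some $\varsigma^2\le\delta^2$.

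Let $\sigma_i^2$ be the largest posterior variance on the ball before step $i$, and let $\mathbf K$ be the kernel matrix of the chosen points. The chain rule for Gaussian variances gives
$$\prod_{i=1}^{\ell J}(\sigma_i^2+\varsigma^2)=\det(\mathbf K+\varsigma^2I).$$
The matrix $\mathbf K$ has trace $\ell J$. It is a sum of two positive semidefinite matrices, one of rank at most $J$ and one of trace at most $\ell Jw$. Its eigenvalues after the $J$ largest therefore sum to at most $\ell Jw$. Applying the inequality of arithmetic and geometric means to the two groups of eigenvalues gives
$$\det(\mathbf K+\varsigma^2I)\le(\ell+1)^J\Big(\frac{\ell w}{\ell-1}+\delta^2\Big)^{(\ell-1)J}.$$
The final largest variance is at most every $\sigma_i^2$. It is thus at most
$$(\ell+1)^{1/\ell}\Big(\frac{\ell w}{\ell-1}+\delta^2\Big)^{1-1/\ell}\le(1+o(1))(w+\delta^2),$$
where we used $\delta^{-2/\ell}\to1$. Since $\delta^2=o(q^{-L})$, the lemma follows. ∎

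**Proof of Theorem 9.** The closed loop is $\dot x=-Kx+F(x)$. We may assume $y_0\le2$.

*Step 1: the design.* Suppose first that $\beta\le\kappa$, and put $r_{\min}=y_0q$. The function $(b,y)\mapsto\nu([b/y,\infty))/y$ is upper semicontinuous. It is less than $1$ for $b=\beta$ and $y\in[y_0,2]$, and it is at most $1/2$ for $y\ge2$. By compactness, there are $\theta\in(3/4,1)$ and $\beta_0\in(0,\beta)$ such that
$$\nu([\beta_0q/r,\infty))\le\theta^5r/q\qquad\text{for all }r\ge r_{\min}.\tag{12}$$
If $\beta=0$, we instead take $\beta_0=0$ and collect no data.

If $\beta>\kappa$, choose $\beta_0\in(\kappa,\beta)$. By the definition of $\kappa$, (12) then holds for all $r>0$ with some $\theta\in(3/4,1)$. In this case put $R_0=q^{-2/\alpha}$ and $r_{\min}=R_0^2$.

Perform the run of Lemma 8, with $L=2+8/\alpha$, for each $r_j=2q\theta^j\ge r_{\min}$, $j\ge0$. These $O(\log q)$ runs use $o(N)$ measurements. Add $\lceil N/2\rceil$ measurements at the origin. Merging data does not increase the posterior variance, so
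$$\sigma_{\mathbb D}^2(x)\le\theta^4r_j/q\qquad\text{for }|x|^2\le r_j.$$
For $\beta=0$, this bound follows from (12) and $\sigma_{\mathbb D}\le1$.

*Step 2: a sector bound.* Apply Lemma 2 on each of these balls, with $a=1$, $d'=d$, $\tau=1$ and $\sigma^2=\theta^4r_j/q$. The expression under the root is $\log q+O(1)$. The total failure probability is $O(e^{-d}\log q)=o(1)$. For $\theta r_j\le|x|^2\le r_j$, we obtain from (2) that
$$|F(x)|^2\le(1+o(1))\,\theta^4r_j\frac{\log q}q\le\theta^3K^2r_j\le\theta^2K^2|x|^2.$$

For $2^jq\le|x|^2\le2^{j+1}q$ with $j\ge1$, use Lemma 2 with $\sigma=1$ and $\tau=j$. It gives $|F(x)|\le C+\sqrt{\log q+Cj}$. The square of this bound is at most $(\tfrac12+o(1))K^2|x|^2$, uniformly in $j$. The failure probabilities sum to $o(1)$. Since $\theta^2>1/2$, with high probability
$$|F(x)|\le\theta K|x|\qquad\text{whenever }|x|^2\ge r_{\min}.\tag{13}$$
Hence $\dot V\le-2(1-\theta)KV$ there, which proves part 1.

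*Step 3: the neighborhood of the origin.* Let $\beta>\kappa$. Markov's inequality gives $\nu((\beta_0q/r,\infty))\le C(r/q)^{1+\alpha}$. Some $r_j$ lies in $[4R_0^2,4R_0^2/\theta]$, so Lemma 8 yields $\sigma_{\mathbb D}(x)\le CR_0^{1+\alpha}$ for $|x|\le2R_0$. For $|x|\le R_0$ and $|w|=1$, Hölder continuity of $D\psi_{\mathbb D}$ gives
$$\|D\psi_{\mathbb D}(x)w\|\le\frac{\sigma_{\mathbb D}(x)+\sigma_{\mathbb D}(x+R_0w)}{R_0}+CR_0^\alpha\le Cq^{-2}.$$
Apply Lemma 2 to these features. With high probability,
$$\sup_{|x|\le R_0}\|DF(x)\|\le Cq^{-2}\sqrt{\log q}=o(K).\tag{14}$$
Also with high probability, $|F(0)|\le2\sigma_{\mathbb D}(0)=o(KR_0)$.

The map $F/K$ is therefore a contraction of the ball $|x|\le R_0$ into itself. Its fixed point $x^*$ is an equilibrium, and
$$|x^*|\le2|F(0)|/K\le4\sigma_{\mathbb D}(0)/K=o(R_0).$$
The measurements at the origin give $\sigma_{\mathbb D}(0)\le\sigma_{\rm on}\sqrt{2/N}$, which proves the stated bound on $|x^*|$.

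For $|x|\ge R_0$, (13) gives
$$|F(x)-F(x^*)|\le\theta K|x|+K|x^*|\le(\theta+o(1))K|x-x^*|.$$
For $|x|\le R_0$, the final bound follows from (14). Thus $\frac{d}{dt}|x-x^*|^2\le-(1-\theta)K|x-x^*|^2$ on all of $\mathbb R^d$, which proves part 2. ∎

**Proof of Corollary 10.** The upper bound in part 1 follows from Theorem 9 and Lemma 3.

For the lower bound, we may assume $y_1:=\Phi(\beta)-\varepsilon>0$. By continuity, there are $\beta'>\beta$ and $y'>y_1$ with $y'\le\nu([\beta'/y',\infty))$. Choose $y$ with $\max\{y_1,y'\beta/\beta'\}<y<y'$. Then $\beta/y<\beta'/y'$, so $\nu((\beta/y,\infty))\ge y'>y$. Theorem 7 gives an equilibrium with $|x|^2\ge y_1q$, and $U$ is at least its norm.

In part 2, Assumption 3 holds and $p/q\to\beta=\vartheta^2\kappa$. For $\vartheta>1$, apply part 2 of Theorem 9. For $\vartheta<1$, let $\lambda$ attain the maximum that defines $\kappa$. Every $y$ in the nonempty interval $\big(\beta/\lambda,\ \nu([\lambda,\infty))\big)$ satisfies the hypothesis of Theorem 7. Two different such values give two different equilibria. ∎
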